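# Statistical Accuracy and Running Time in 1-Bit Matrix Completion: A Short Proof

Claude

*Autonomous unpublished manuscript*

*Key words*: 1-bit matrix completion, inexact projection, ADMM, statistical accuracy, running time

## 1. Introduction

An estimator defined by a convex program is replaced in practice by an iterate of some algorithm, and it is this iterate whose accuracy matters. Chen (n.d.) develops a framework for bounding that accuracy in terms of iteration counts. We take as its main theorem the overall result for 1-bit matrix completion, Theorem 4 there, whose proof uses every general result of the framework. We give a shorter proof of that theorem, with the same algorithm, hypotheses and bound.

The original proof measures how far each inner loop ends from the exact projection. This takes a convergence theorem for three-block ADMM (Cai et al. 2017), a bound on the optimal multiplier through angles between normal cones, and estimates of the first ADMM iterates. A perturbation analysis then carries the error through the outer loop. The statistical part uses the theorem of Seginer (2000), followed by moment estimates for the largest row and column counts.

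Here the distance to the exact projection is never shown to be small. Telescoping one quadratic identity shows that the ADMM output nearly satisfies the *variational inequality* of a projection (Lemma 1). Testing this inequality at two projections controls infeasibility, and testing it at the true matrix controls the likelihood. No optimal multiplier, normal cone or ADMM convergence theorem appears. A short direct computation replaces Seginer's theorem and the row and column estimates. The only results quoted are the symmetrization and contraction inequalities, which the original proof also uses.

### 1.1. The Setting

EXAMPLE 1 (1-BIT MATRIX COMPLETION). Put $N=d_1d_2$, $d=d_1+d_2$, $m=\min\{d_1,d_2\}$ and $R=\alpha\sqrt{rN}$. The unknown matrix $M\in\mathbb R^{d_1\times d_2}$ lies in $C=C_1\cap C_2$, where
$$C_1=\{X:\|X\|_\infty\le\alpha\},\qquad C_2=\{X:\|X\|_*\le R\}.$$
Each index enters $\Omega$ independently with probability $p=n/N$. For $(i,j)\in\Omega$ we observe independent signs $Y_{ij}$ with $\mathbb P(Y_{ij}=1)=l(M_{ij})$, where the link $l$ is twice differentiable. With $\ell_{1}=-\log l$ and $\ell_{-1}=-\log(1-l)$, the negative log-likelihood is
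$$f(X)=\sum_{(i,j)\in\Omega}\ell_{Y_{ij}}(X_{ij}).$$
Following Chen, define
$$L_\gamma=\sup_{|x|\le\gamma}\frac{|l'(x)|}{l(x)(1-l(x))},\qquad \tilde L_\gamma=\sup_{|x|\le\gamma}\max_{y=\pm1}|\ell_y''(x)|,$$
$$u_0=\max\{v: L_{\alpha+v}\le2L_\alpha,\ \tilde L_{\alpha+v}\le2\tilde L_\alpha\},$$
where $u_0=\infty$ is allowed. We abbreviate
$$L=L_\alpha,\quad \tilde L=\tilde L_\alpha,\quad \rho=L/\tilde L,\quad u=\min\{u_0,1\},\quad I=[-\alpha-u,\alpha+u].$$
Thus $|\ell'_{\pm1}|\le2L$ and $|\ell''_{\pm1}|\le2\tilde L$ on $I$. We keep Chen's standing assumption that the loss is convex on the neighborhood of $C$ in use, that is, $\ell_{\pm1}$ are convex on $I$.

### 1.2. Related Literature

We know of no proof of the overall theorem other than Chen's. The bound for the exact maximum likelihood estimator is due to Davenport et al. (2014), and we keep their reduction to the norm of a sparse sign matrix.

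Up to constants, the bound we need on that norm is known (Seginer 2000, Bandeira and van Handel 2016). We prove it by splitting the matrix into creation and annihilation operators acting on low-degree polynomials. Bandeira et al. (2026) develop this method for Gaussian matrices, and Meller (2026) uses a related one for independent entries. Lemma EC.1 adapts it to a three-point distribution.

Telescoping a variational inequality is the standard route to ergodic rates for two-block ADMM (He and Yuan 2012; see also Wang and Banerjee 2012). It applies here because Chen's inner loop is a consensus ADMM in the sense of Boyd et al. (2011). Our outer-loop computations follow Beck and Teboulle (2009).

Inexact proximal and projection steps are studied by Schmidt et al. (2011) and Patrascu and Necoara (2018). Aguiar et al. (2021) use approximate variational inequalities for feasible inexact projections. The first part of Lemma 2 is an explicit case of linear regularity (Bauschke and Borwein 1996). Our contribution is the form of Lemma 1 and the short route from it to the overall theorem.

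### 1.3. Organization of the Paper

Section 2 states the algorithm and the general results. Section 3 treats Example 1 and ends with the main theorem. Section 4 comments on scope. The proofs follow the references.

### 1.4. Notation and Definition

For matrices, $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_{op}$ and $\|\cdot\|_\infty$ are the Frobenius, nuclear, operator and entrywise maximum norms. Recall that $\|X\|\le\|X\|_*\le\sqrt m\|X\|$. Distances and the projection $\Pi_C$ refer to $\|\cdot\|$. The symbol $D(A\|B)$ denotes the Bernoulli Kullback–Leibler divergence averaged over the $N$ entries.

## 2. General Framework

### 2.1. Template Algorithm

Chen's algorithm minimizes $F=f+g$ over a compact convex set $C$ by two nested loops.

ALGORITHM 2.1 (OUTER LOOP). Start at $X_0\in C$. Given $X_k$, put $P_0=X_k-\eta\nabla f(X_k)$, and let $X_{k+1}$ be an approximation of
$$Z_k=\arg\min_{X\in C}\big\{\tfrac12\|X-P_0\|^2+\eta g(X)\big\}.$$

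The inner loop approximately minimizes $\|P-P_0\|^2+h_1(P)+h_2(P)$ for closed proper convex functions $h_1,h_2$. We write its multipliers as $\Lambda_i=\beta U_i$. Throughout, $0<\beta\le6/17$.

ALGORITHM 2.2 (INNER LOOP). Start at $P^0=P_0$ and $U_1^0=U_2^0=0$. For $j=1,\dots,t$ and $i=1,2$, set
$$\begin{aligned}
W_i^{j}&=\arg\min_W\big\{h_i(W)+\tfrac\beta2\|W-P^{j-1}+U_i^{j-1}\|^2\big\},\\
P^{j}&=\frac1{1+\beta}\Big(P_0+\frac\beta2\sum_{i=1}^2(W_i^{j}+U_i^{j-1})\Big),\\
U_i^{j}&=U_i^{j-1}+W_i^{j}-P^{j}.
\end{aligned}\tag{1}$$
Return $Q=\frac1t\sum_{j=1}^tP^j$.

The last two lines of (1) give
$$P^j-P_0=\tfrac\beta2(U_1^j+U_2^j).\tag{2}$$

REMARK 1. The iteration (1) is Chen's display (17). Chen's display (27), its specialization to Example 1, has $2U_i^{j-1}$ in place of $U_i^{j-1}$ in the update of $P^j$. This appears to be a misprint. We prove Lemma 1, and hence the main theorem, for both versions.

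### 2.2. Optimization Convergence Analysis

The exact projection $Q=\Pi_CP_0$ satisfies $\langle Q-P_0,Q-X\rangle\le0$ for all $X\in C$. The inner loop nearly does so.

LEMMA 1 **(Approximate Projection Inequality)**. *Let $h_i$ be $0$ on a closed convex set $C_i$ and $\infty$ elsewhere. Define the residual $e\ge0$ of Algorithm 2.2 by*
$$t^2e^2=2\|P^t-P_0\|^2+\|U_1^t\|^2+\|U_2^t\|^2.$$
*Then $\operatorname{dist}(Q,C_i)\le e$ for $i=1,2$, and*
$$\langle Q-P_0,Q-X\rangle+\frac{\beta t}4e^2\le e\,\|P_0-X\|\qquad\text{for all }X\in C_1\cap C_2.\tag{3}$$

This is all that the main proof needs to know about ADMM. For completeness we also give short proofs of Chen's two general convergence results, Theorem 1 and Proposition 2.1 there. In each we drop nonnegative terms from Chen's bound. Neither result is used later.

THEOREM 1 **(Inexact Proximal Gradient Descent)**. *Suppose $\|X_{k+1}-Z_k\|\le\delta_0$ at every step. On the $\delta_0$-neighborhood of $C$, let $f$ and $g$ be convex with Lipschitz constants $L_f$ and $L_g$, and let $f$ be $(1/\eta)$-smooth. If $C$ has diameter $\Delta$, then for every $X^*\in C$,*
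$$\min_{k\le K}F(X_k)-F(X^*)\le\frac{\|X_0-X^*\|^2}{2K\eta}+(L_f+L_g)\delta_0+\frac{\delta_0\Delta}\eta+\frac{\delta_0^2}{2\eta}.$$

PROPOSITION 1 **(ADMM Convergence Rate)**. *If $(P^*,\Lambda_1^*,\Lambda_2^*)$ is a primal-dual solution of the inner problem, the output of (1) satisfies*
$$\|Q-P^*\|^2\le\frac1{2\beta t}\Big(2\beta^2\|P^1-P^*\|^2+\sum_{i=1}^2\|\Lambda_i^1-\Lambda_i^*\|^2\Big).$$

## 3. Application to 1 Bit Matrix Completion

### 3.1. Statistical-Optimization Interplay

The statistical estimate is uniform over an enlarged constraint set, so it does not depend on the algorithm.

THEOREM 2. *Fix $R'\ge R$ and put $s=\lceil\log d\rceil$. With probability at least $1-1/d$, every $X$ with entries in $I$ and $\|X\|_*\le R'$ satisfies*
$$nD(l(M)\|l(X))\le f(X)-f(M)+96LR'\sqrt{pd+3s}.\tag{4}$$

### 3.2. Optimization Algorithm

ALGORITHM 3.1. Run Algorithm 2.1 for $T$ steps with $g=0$, $X_0=0$ and $\eta=1/(2\tilde L)$. Obtain each $X_{k+1}$ from $t$ steps of Algorithm 2.2, where $h_i$ is the indicator of $C_i$, so that $W_i^j=\Pi_{C_i}(P^{j-1}-U_i^{j-1})$. Return a minimizer $\tilde M$ of $f$ among $X_0,\dots,X_T$.

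### 3.3. Optimization Convergence

For the sets of Example 1, inequality (3) bounds its own residual.

LEMMA 2. *We have $\operatorname{dist}(Q,C)\le3\sqrt m\,e$. If $\beta t\ge4$, then also*
$$e\le\frac{48\sqrt m}{\beta t}\operatorname{dist}(P_0,C).$$

THEOREM 3 **(Optimization)**. *Put $\bar e=96\rho\sqrt{mN}/(\beta t)$, and suppose $\beta t\ge288m$ and $\bar e\le u$. For all data, $\tilde M$ has entries in $I$ and $\|\tilde M\|_*\le R+\sqrt m\,\bar e$. Moreover, for every $X\in C$,*
$$f(\tilde M)-f(X)\le\frac{\alpha^2\tilde LN}T+4\alpha\tilde L\sqrt N\,\bar e+2\tilde L\bar e^2+\frac{2L\rho N}{\beta t}.\tag{5}$$

### 3.4. Overall Result

Define
$$q(\beta)=\frac{7\beta}2+\frac{10}3\frac{\beta^3}{(\beta+1)^2},\qquad t_0=\Big(q(\beta)+\frac{2N}\beta\Big)\Big(1+\frac\rho{u_0}+\rho\Big)^2,\qquad \epsilon=\sqrt{\frac{q(\beta)+2N/\beta}t}.$$

THEOREM 4 **(Chen, Theorem 4)**. *There are absolute constants $c_0,c_1$ with the following property. In Example 1, if $t\ge t_0$, then with probability at least $1-c_1/d$ the output of Algorithm 3.1 satisfies*
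$$\begin{aligned}
D(l(M)\|l(\tilde M))\le{}&2c_0L\,(R+\epsilon)\sqrt{\frac d{nN}}\sqrt{1+\frac{d\log N}n}\\
&+\frac{\alpha^2\tilde LN}{Tn}+\frac{4\alpha\tilde L\sqrt N+2L}n\,\epsilon+\frac{2\tilde L}n\,\epsilon^2.
\end{aligned}\tag{6}$$

REMARK 2. Chen's statement leaves $c_0$ and $c_1$ unspecified. Our proof gives $c_0=2304$ and $c_1=4608$, which we have not optimized. Theorems 2 and 3 hold in every dimension.

REMARK 3. The original argument passes twice between norms without a dimensional factor. Its (EC.119) uses the entrywise bound on $\nabla f$ as a Frobenius bound, and its (31) bounds the nuclear-norm violation by a Frobenius distance. The proof below keeps the factors $\sqrt N$ and $\sqrt m$ and still reaches (6).

## 4. Discussion

Theorems 2 and 3 give more than (6). The error caused by the inner loop is of order $1/t$, whereas (6) records order $t^{-1/2}$. The square root is lost when a bound on the squared distance to the exact projection is turned into a bound on the distance. Inequality (3) avoids that step.

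We have not reproved Chen's applications to the LASSO and to panel data. The panel-data bound, Theorem 7 there, needs a further hypothesis. Take a noiseless square panel whose first column is $0$ and whose other entries are $1$. Let each row independently be either fully observed or observed only in its first entry, with equal probabilities. Every iterate vanishes on rows of the second kind, so the mean squared error tends to $1/2$ as the panel grows. With enough iterations, the stated bound tends to $0$.

## References

Aguiar AA, Ferreira OP, Prudente LF (2021) Inexact gradient projection method with relative error tolerance. arXiv:2101.11146.

Bandeira AS, Kunisky D, Nizić-Nikolac P, Pesenti L, Wang R (2026) Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

Bandeira AS, van Handel R (2016) Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44(4):2479–2506.

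Bauschke HH, Borwein JM (1996) On projection algorithms for solving convex feasibility problems. *SIAM Review* 38(3):367–426.

Beck A, Teboulle M (2009) A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences* 2(1):183–202.

Boyd S, Parikh N, Chu E, Peleato B, Eckstein J (2011) Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning* 3(1):1–122.

Cai X, Han D, Yuan X (2017) On the convergence of the direct extension of ADMM for three-block separable convex minimization models with one strongly convex function. *Computational Optimization and Applications* 66(1):39–73.

Chen R (n.d.) Interplay between statistical accuracy and running time cost: A framework and cases. Manuscript submitted to *Operations Research*.

Davenport MA, Plan Y, van den Berg E, Wootters M (2014) 1-bit matrix completion. *Information and Inference* 3(3):189–223.

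He B, Yuan X (2012) On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM Journal on Numerical Analysis* 50(2):700–709.

Ledoux M, Talagrand M (1991) *Probability in Banach Spaces* (Springer).

Meller R (2026) Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522.

Patrascu A, Necoara I (2018) On the convergence of inexact projection primal first-order methods for convex minimization. *IEEE Transactions on Automatic Control* 63(10):3317–3329.

Schmidt M, Le Roux N, Bach F (2011) Convergence rates of inexact proximal-gradient methods for convex optimization. arXiv:1109.2415.

Seginer Y (2000) The expected norm of random matrices. *Combinatorics, Probability and Computing* 9(2):149–166.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes* (Springer).

Wang H, Banerjee A (2012) Online alternating direction method. arXiv:1206.6448.

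# Proofs of Statements

The overall result comes first, then the statistical estimate, and then the optimization results. Section EC.4 is not needed for Theorem 4.

## EC.1. Proof of Theorem 4

Take $c_1=4608$. We may assume $d>c_1$, so that $N/m=\max\{d_1,d_2\}\ge48^2$. The hypothesis $t\ge t_0$ says that $\epsilon(1+\rho/u_0+\rho)\le1$. Together with the definition of $\epsilon$, this gives
$$\epsilon\le1,\qquad \rho\epsilon\le u\le1,\qquad \frac{2N}{\beta t}\le\epsilon^2.$$
Hence $\beta t\ge2N\ge288m$ and $\bar e\le48u\epsilon\sqrt{m/N}$. Since $m\le\sqrt N$, we obtain
$$\bar e\le\min\{u,\epsilon\},\qquad \sqrt m\,\bar e\le48\epsilon,\qquad \frac{2L\rho N}{\beta t}\le L\epsilon.$$
Theorem 3 therefore applies. With $X=M$, it bounds $(f(\tilde M)-f(M))/n$ by the second line of (6). It also shows that Theorem 2 covers $\tilde M$ with $R'=48(R+\epsilon)$.

Finally, $N\ge d-1$ and $d>4608$ give $3s\le4\log N\le(d^2/N)\log N$. Thus
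$$\frac{\sqrt{pd+3s}}n\le\sqrt{\frac d{nN}}\sqrt{1+\frac{d\log N}n},$$
and (4) gives (6) with $2c_0=96\cdot48$. ∎

## EC.2. Proof of Theorem 2

Let $\zeta_i$ be independent uniform signs, independent of everything else, and let $\|\cdot\|_{2s}$ be the $L^{2s}$ norm of a random variable. We use two textbook inequalities for a compact set $G$ in a Euclidean space.

*Symmetrization* (van der Vaart and Wellner 1996, Lemma 2.3.6). For independent, bounded, continuous random functions $\varphi_i$ on $G$,
$$\Big\|\sup_G\big|\textstyle\sum_i(\varphi_i-\mathbb E\varphi_i)\big|\Big\|_{2s}\le2\Big\|\sup_G\big|\sum_i\zeta_i\varphi_i\big|\Big\|_{2s}.$$

*Contraction* (Ledoux and Talagrand 1991, Theorem 4.12). For fixed $K$-Lipschitz real functions $\psi_i$ with $\psi_i(0)=0$,
$$\Big\|\sup_{x\in G}\big|\textstyle\sum_i\zeta_i\psi_i(x_i)\big|\Big\|_{2s}\le2K\Big\|\sup_{x\in G}\big|\sum_i\zeta_ix_i\big|\Big\|_{2s}.$$

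We also need the following bound, which is proved below.

LEMMA EC.1. *Let $A$ be a $d_1\times d_2$ matrix of independent copies of $\xi$, where $\mathbb P(\xi=1)=\mathbb P(\xi=-1)=p/2$ and $\mathbb P(\xi=0)=1-p$. For an integer $s\ge1$, put $\sigma=\sqrt{pd+3s}$. Then $\mathbb E\|A\|_{op}^{2s}\le d\,(2\sigma)^{2s}$.*

Let $G$ be the set of matrices in Theorem 2, and put
$$\bar f=f-f(0),\qquad V=\sup_G|\bar f-\mathbb E\bar f|.$$
For fixed $X$ we have $\mathbb E[f(X)-f(M)]=nD(l(M)\|l(X))$. Since $M\in G$, it follows that
$$nD(l(M)\|l(X))\le f(X)-f(M)+2V\qquad\text{for all }X\in G.$$

The function $\bar f$ is a sum of independent terms, one for each entry. Terms outside $\Omega$ are zero. The others vanish at $0$ and are $2L$-Lipschitz on $I$, and we extend them to $\mathbb R$ with the same constant. Symmetrize, and then contract conditionally on $(\Omega,Y)$. With $A_{ij}=\zeta_{ij}\mathbb 1\{(i,j)\in\Omega\}$, this gives
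$$\|V\|_{2s}\le8L\Big\|\sup_{X\in G}|\langle A,X\rangle|\Big\|_{2s}\le8LR'\big\|\|A\|_{op}\big\|_{2s}\le16LR'\sigma\,d^{1/(2s)}.$$
By Markov's inequality, $\mathbb P(V>48LR'\sigma)\le d\,9^{-s}\le1/d$. ∎

### EC.2.1. Proof of Lemma EC.1

By continuity we may assume $0<p<1$. View $A$ as an off-diagonal block of a symmetric $d\times d$ matrix $B$ whose entries on and above the diagonal are independent copies of $\xi$. Then $\|A\|_{op}^{2s}\le\operatorname{tr}B^{2s}$.

The functions
$$\phi_0=1,\qquad\phi_1=\frac\xi{\sqrt p},\qquad\phi_2=\frac{\xi^2-p}{\sqrt{p(1-p)}}$$
form an orthonormal basis of $L^2(\xi)$. Multiplication by $\xi$ equals $a+a^*$, where
$$a\phi_0=0,\qquad a\phi_1=\sqrt p\,\phi_0,\qquad a\phi_2=\sqrt{1-p}\,\phi_1.$$

Products of these functions, with one factor for each independent entry, form an orthonormal basis of $H=L^2(B)$. Let $H_s$ be the span of the products with at most $s$ nonconstant factors. Let $a_{ij}=a_{ji}$ act as $a$ on the factor of $B_{ij}$, and let $\nu_{ij}$ project onto the products in which that factor is nonconstant. Since $aa^*=\operatorname{diag}(p,1-p,0)$ and $a^*a=\operatorname{diag}(0,p,1-p)$, every $\phi\in H_s$ satisfies, in $L^2$ norm,
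$$\|a_{ij}^*\phi\|^2\le p\|\phi\|^2+\|\nu_{ij}\phi\|^2,\qquad\|a_{ij}\phi\|^2\le\|\nu_{ij}\phi\|^2,\qquad\sum_{i\le j}\|\nu_{ij}\phi\|^2\le s\|\phi\|^2.$$

On $H^d$, multiplication by $B$ is $\mathcal A+\mathcal A^*$, where $\mathcal A=(a_{ij})$. For $j\ne k$, the operators $a_{ij}^*$ and $a_{ik}$ act on different factors and so commute. Hence, for $\psi\in H_s^d$,
$$\begin{aligned}
\|\mathcal A^*\psi\|^2&=\sum_{i,j}\|a_{ij}^*\psi_j\|^2+\sum_i\sum_{j\ne k}\langle a_{ik}\psi_j,a_{ij}\psi_k\rangle\\
&\le\sum_j\Big(\sum_i\|a_{ij}^*\psi_j\|^2+\sum_{i,k}\|a_{ik}\psi_j\|^2\Big)\le(pd+s+2s)\|\psi\|^2=\sigma^2\|\psi\|^2.
\end{aligned}$$
Because $\mathcal A$ preserves $H_s^d$, we also have $\|\mathcal A\psi\|^2=\langle\psi,\mathcal A^*\mathcal A\psi\rangle\le\sigma\|\psi\|\|\mathcal A\psi\|$. Thus $\|B\psi\|\le2\sigma\|\psi\|$ on $H_s^d$.

If $v$ is a coordinate vector and $j\le s$, the entries of $B^jv$ are polynomials of degree at most $s$, so $B^jv\in H_s^d$. Iterating gives $\|B^sv\|\le(2\sigma)^s$. Summing the squares over the $d$ coordinate vectors gives $\mathbb E\operatorname{tr}B^{2s}\le d(2\sigma)^{2s}$. ∎

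## EC.3. Proof of Lemma 1

Averaging the last line of (1) gives $Q+U_i^t/t=\frac1t\sum_jW_i^j\in C_i$. Hence $\operatorname{dist}(Q,C_i)\le e$.

For any matrices $P,U,W,X$, expanding the squares gives
$$\|P-X\|^2+\|U\|^2-\|W+U-X\|^2=\|P-W\|^2+2\langle P-U-W,\,W-X\rangle.\tag{7}$$
Fix $X\in C_1\cap C_2$ and take $(P,U,W)=(P^{j-1},U_i^{j-1},W_i^j)$. The right side is nonnegative because $W=\Pi_{C_i}(P-U)$. On the left, $W+U=P^j+U_i^j$. Summing over $i$ gives
$$2\langle U_1^j+U_2^j,\,P^j-X\rangle\le E_{j-1}-E_j,\qquad E_j:=2\|P^j-X\|^2+\|U_1^j\|^2+\|U_2^j\|^2.\tag{8}$$
By the definition of $e$,
$$E_0-E_t=-t^2e^2-4\langle P^t-P_0,P_0-X\rangle\le-t^2e^2+2\sqrt2\,te\|P_0-X\|.\tag{9}$$
Substitute (2) into (8) and average over $j$. The map $P\mapsto\langle P-P_0,P-X\rangle$ is convex, so
$$\langle Q-P_0,Q-X\rangle\le\frac\beta{4t}(E_0-E_t)\le-\frac{\beta t}4e^2+\frac\beta{\sqrt2}\,e\|P_0-X\|.$$
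This proves (3).

*The variant in Remark 1.* Only the use of (2) changes. With $S^j=\beta(U_1^j+U_2^j)$, the variant has $P^j-P_0=(S^j+S^{j-1})/2$, and therefore
$$\langle P^j-P_0,P^j-X\rangle=\langle S^j,P^j-X\rangle+\tfrac14\big(\|S^{j-1}+P_0-X\|^2-\|S^j+P_0-X\|^2\big).$$
The extra terms telescope to at most $\frac12\|S^t\|\|P_0-X\|$, and $\|S^t\|\le\sqrt2\beta te$. So (8) and (9) give
$$\langle Q-P_0,Q-X\rangle\le-\frac{\beta t}2e^2+\frac{3\beta}{\sqrt2}\,e\|P_0-X\|.$$
This again implies (3), since $\beta\le6/17$. ∎

## EC.4. Proofs of Theorem 1 and Proposition 1

*Theorem 1.* On $C$, the function
$$X\mapsto f(X_k)+\langle\nabla f(X_k),X-X_k\rangle+\frac{\|X-X_k\|^2}{2\eta}+g(X)$$
lies between $F(X)$ and $F(X)+\|X-X_k\|^2/(2\eta)$. It is $(1/\eta)$-strongly convex and minimized at $Z_k$. Hence
$$F(Z_k)+\frac{\|Z_k-X^*\|^2}{2\eta}\le F(X^*)+\frac{\|X_k-X^*\|^2}{2\eta}.$$
Replacing $Z_k$ by $X_{k+1}$ raises the left side by at most $(L_f+L_g)\delta_0+(2\Delta\delta_0+\delta_0^2)/(2\eta)$. Now average over $k<K$. ∎

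*Proposition 1.* Put $U_i^*=\Lambda_i^*/\beta$. Optimality means that $-\beta U_i^*\in\partial h_i(P^*)$ and $P^*-P_0=\frac\beta2(U_1^*+U_2^*)$. Apply (7) as before, but with $X=P^*$ and $U=U_i^{j-1}-U_i^*$. Its right side is nonnegative because $\partial h_i$ is monotone and $\beta(P^{j-1}-U_i^{j-1}-W_i^j)\in\partial h_i(W_i^j)$.

Thus (8) holds with every $U_i^j$ replaced by $U_i^j-U_i^*$, including in $E_j$. By (2), $P^j-P^*=\frac\beta2\sum_i(U_i^j-U_i^*)$. Hence
$$\|P^j-P^*\|^2\le\tfrac\beta4(E_{j-1}-E_j),\qquad\|P^1-P^*\|^2\le\tfrac{\beta^2}2E_1\le\tfrac\beta4E_1.$$
Use the first bound for $j\ge2$ and the second for $j=1$. Averaging gives $\|Q-P^*\|^2\le\beta E_1/(2t)$, which is the claim. ∎

## EC.5. Proof of Lemma 2

Choose $W\in C_1$ within distance $e$ of $Q$. It lies within $2e$ of $C_2$, so $\|W\|_*\le R+2\sqrt m\,e$. If necessary, scale $W$ toward $0$ until its nuclear norm is $R$. The result lies in $C$, and the part removed has nuclear norm, hence Frobenius norm, at most $2\sqrt m\,e$. Thus $\operatorname{dist}(Q,C)\le3\sqrt m\,e$.

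For $X\in C$ put $w=\|Q-X\|$. By (3) and the Cauchy–Schwarz inequality,
$$w^2+\frac{\beta t}4e^2\le(w+e)\|P_0-X\|.\tag{10}$$
Let $b=\operatorname{dist}(P_0,C)$, and first take $X=\Pi_CP_0$. Since $\beta t\ge4$, the left side of (10) is at least $(w+e)^2/2$, so $\|Q-\Pi_CP_0\|\le2b$. Projection is nonexpansive, so $\|\Pi_CQ-P_0\|\le3b$.

Now take $X=\Pi_CQ$. Then $w+e\le4\sqrt m\,e$, and (10) gives $\frac{\beta t}4e^2\le12\sqrt m\,eb$. ∎

## EC.6. Proof of Theorem 3

Let $e_k$ be the residual of the inner loop that returns $X_k$, and put $e_0=0$. We show by induction that $e_k\le\bar e$.

If $e_k\le\bar e\le u$, then $X_k$ has entries in $I$, so $\|\eta\nabla f(X_k)\|\le\rho\sqrt N$. By Lemma 2, the input $P_0=X_k-\eta\nabla f(X_k)$ lies within $3\sqrt m\,\bar e+\rho\sqrt N$ of $C$, and
$$e_{k+1}\le\frac{144m}{\beta t}\,\bar e+\frac{48\rho\sqrt{mN}}{\beta t}\le\frac{\bar e}2+\frac{\bar e}2.$$
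So every iterate lies within $\bar e$ of both $C_1$ and $C_2$. This gives the first two claims.

Fix $X\in C$. On matrices with entries in $I$, the function $f$ is convex and $2\tilde L$-smooth. Since $\nabla f(X_k)=2\tilde L(X_k-P_0)$,
$$\begin{aligned}
f(X_{k+1})-f(X)&\le\langle\nabla f(X_k),X_{k+1}-X\rangle+\tilde L\|X_{k+1}-X_k\|^2\\
&=\tilde L\big(\|X_k-X\|^2-\|X_{k+1}-X\|^2\big)+2\tilde L\langle X_{k+1}-P_0,X_{k+1}-X\rangle.
\end{aligned}$$
We have $\|P_0-X\|\le2\alpha\sqrt N+\bar e+\rho\sqrt N$. By (3), the last inner product is therefore at most
$$\bar e\,(2\alpha\sqrt N+\bar e)+\Big(\rho\sqrt N\,e_{k+1}-\frac{\beta t}4e_{k+1}^2\Big)\le\bar e\,(2\alpha\sqrt N+\bar e)+\frac{\rho^2N}{\beta t}.$$
Average over $k<T$, and use $\|X_0-X\|^2\le\alpha^2N$ and $\tilde L\rho=L$. This gives (5). ∎
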